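# Exponential Redundancy Bounds for Parity Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full binary prefix code with lengths $l_i$ yields a De Morgan formula for parity in which variable $i$ occurs $2^{l_i}$ times. On a logarithmic scale, the weighted size of this formula is an exponential-average codeword length, and Khrapchenko's lower bound is the matching Rényi entropy. The gap between them is exponential redundancy. We show that arbitrary formulas inherit this redundancy, up to a fixed power and polylogarithmic factors. In particular, every De Morgan formula for the parity of $n\ge2$ bits has at least $n^2+\Delta^2/(C\lg^C n)$ leaves, where $\Delta$ is the distance from $n$ to the nearest power of two and $C$ is an absolute constant. The best established general bounds known to us exceed $n^2$ by at most 3. The result does not determine the exact size, nor does it improve on $n^2$ by a constant factor.

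## I. Introduction

A prefix code meets its entropy bound only if the ideal codeword lengths are integers. This is true of expected length, and it is true of Campbell's objective [1],
$$L_a(\boldsymbol l,\pi)\triangleq\log_a\sum_{i=1}^n\pi_i a^{l_i},$$
which a variant of Huffman's algorithm minimizes [2]. Here $\pi$ is a probability mass function with $n\ge2$ positive entries. We consider only $a=2$, for which the entropy bound is the Rényi entropy
$$H_{1/2}(\pi)\triangleq2\lg\sum_i\sqrt{\pi_i},$$
where $\lg\triangleq\log_2$. The substitution $p_i=\sqrt{\pi_i}/\sum_k\sqrt{\pi_k}$ of [3], [4] turns the gap into *exponential redundancy* with exponent 1:
$$L_2(\boldsymbol l,\pi)-H_{1/2}(\pi)=R^1(p,\boldsymbol l)\triangleq\lg\sum_i p_i^2\,2^{l_i}.$$
Its minimum over prefix codes, $R^1_{\rm opt}(p)$, lies in $[0,1)$. Baer [4] narrowed this interval when one probability is known.

The same quantities arise in a setting where the integer constraint seems to be absent. A *De Morgan formula* is a binary tree of AND and OR gates whose leaves are variables or negated variables. Call it a *parity formula* if it computes $x_1\oplus\dots\oplus x_n$ or its negation. Let $m_i$ be the number of leaves carrying variable $i$. The *cost* of a formula is $\sum_i p_i^2m_i$, and the *formula redundancy* is
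$$R^\oplus(p)\triangleq\lg\min\sum_i p_i^2m_i,$$
minimized over parity formulas.

Applying $f\oplus g=(f\wedge\bar g)\vee(\bar f\wedge g)$ at every node of a full code tree gives a parity formula with $m_i=2^{l_i}$, as in Yablonskii [5]. In the other direction, Khrapchenko's theorem [6], in Zwick's weighted form [7], says that every parity formula has cost at least 1. Thus
$$0\le R^\oplus(p)\le R^1_{\rm opt}(p).\tag{1}$$
Taking $p_i$ proportional to $1/m_i$ shows that the numbers $\lg m_i$ satisfy the Kraft inequality. However, they need not be integers, so the lower bounds of [4] do not transfer.

We ask whether formulas can use this freedom to remove the redundancy. Write $\|t\|$ for the distance from $t$ to the nearest integer. We prove that, for $0<\delta\le1$,
$$R^\oplus(p)\le\delta\quad\Longrightarrow\quad\sum_i p_i\|\lg p_i\|\le C\sqrt\delta\,\lg^C(n/\delta).$$
Nothing is assumed about the shape or depth of the formula. Throughout, $C$ denotes an absolute constant that may change between occurrences.

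## II. Applications

### A. Equal costs

Let $S(n)$ be the least number of leaves in a parity formula. For $2^k\le n\le2^{k+1}$, the bounds (1) are those of Khrapchenko and Yablonskii:
$$n^2\le S(n)\le n^2+(n-2^k)(2^{k+1}-n).\tag{2}$$
The upper bound dates from 1954, and Yablonskii's problem is to decide whether it is exact.

Rychkov [8], [9] proved $S(n)\ge n^2+2$ for even $n$ other than powers of two, and $S(n)\ge n^2+3$ for odd $n\ge5$. Cherukhin found $S(6)=40$ by computer, and Rychkov [9], [10] later gave further proofs. Tarui [11] showed that optimal formulas are essentially unique when $n$ is a power of two. Lee [12] announced that the upper bound in (2) is exact. To our knowledge, that proof was found to be flawed, and the later papers [9], [10] establish only the bounds just listed.

Theorem 3 below shows that $S(n)-n^2=n^{2-o(1)}$ whenever $\|\lg n\|$ stays bounded away from zero. For such $n$, it determines the excess over $n^2$ up to a polylogarithmic factor.

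### B. Unequal costs

Suppose input $i$ is itself computed by a formula of size proportional to $\pi_i$. Substituting these formulas into a parity formula gives a size proportional to $\sum_i\pi_im_i$. Exponential Huffman coding provides one choice of parity formula, and the upper bounds of [4] apply to it.

Theorem 3 gives a converse. If any parity formula comes within $\delta\in(0,1]$ bits of $H_{1/2}(\pi)$, then the optimal prefix code comes within $C\delta^{1/4}\lg^C(n/\delta)$ bits.

## III. Bounds

We view a formula as a two-party protocol, following Karchmer and Wigderson [13]. Let $g_v$ be the function computed at node $v$, and let $v_1,v_2$ be the children of $v$. A pair $(x,y)$ with $g_v(x)=1$ and $g_v(y)=0$ is *routed* as follows:

- At an OR node, it goes to $v_1$ if $g_{v_1}(x)=1$, and otherwise to $v_2$.
- At an AND node, it goes to $v_1$ if $g_{v_1}(y)=0$, and otherwise to $v_2$.

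The pair ends at a leaf whose variable differs in $x$ and $y$. Routing from $v$ splits any $X\times Y\subseteq g_v^{-1}(1)\times g_v^{-1}(0)$ into rectangles $X_r\times Y_r$, one for each leaf $r$ below $v$. OR nodes split only the first factor, and AND nodes split only the second.

Fix a parity formula, and let $A$ and $B$ be its true and false inputs. Routing $A\times B$ from the root gives a rectangle $A_v\times B_v$ at each node. Every definition and statement below has a *dual*, obtained by exchanging $A$ with $B$ and OR with AND.

Put $N=2^{n-1}$, and let $|X|$ denote the cardinality of $X$ divided by $N$. Write $x^i$ for $x$ with bit $i$ flipped, and define $x^{ij}$ and $x^{ijk}$ by successive flips. The cube edge $\{x,x^i\}$ has *mass* $p_i/N$, so the total mass is 1. Every edge joins $A$ to $B$ and is therefore routed. We use the following notation:

- $a_v=|A_v|$ and $b_v=|B_v|$.
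- $s_v^2$ is the cost of the subformula at $v$, so $s_r=p_i$ at a leaf $r$ with variable $i$.
- $\mu_v$ is the mass of the edges passing through $v$.
- $\delta_v=s_v^2-2\mu_v+a_vb_v$ is the *loss* at $v$.
- $D_v(z)$ is the set of $i$ such that $\{z,z^i\}$ passes through $v$, and $d_v(z)=\sum_{i\in D_v(z)}p_i$.
- At a leaf $r$, the sets $A'_r\subseteq A_r$ and $B'_r\subseteq B_r$ consist of the endpoints of edges reaching $r$, and $c_r=|A'_r|=|B'_r|$.

The first theorem records the error terms in the usual Cauchy–Schwarz proof of Khrapchenko's bound.

**Theorem 1.** *For every parity formula, the following statements and their duals hold.*

1. *The loss $\delta_v$ is the sum of the losses of the leaves below $v$, and these are nonnegative. At the root, the loss is the cost minus 1. Moreover, $(s_v-\sqrt{a_vb_v})^2\le\delta_v$.*

2. *At every node,*
$$\frac1N\sum_{x\in A_v}(d_v(x)-b_v)^2\le b_v\delta_v.\tag{3}$$

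3. *For any numbers $z_r\ge0$, with sums taken over the leaves below $v$,*
$$\sum_r s_r\min(a_r-c_r,z_r)\le2\delta_v+10\sqrt{\delta_v\sum_r a_rz_r}.\tag{4}$$

*Proof:* Each term of $\delta_v$ is additive over children. At a leaf, $\mu_r=s_rc_r$, so
$$\delta_r=(s_r-c_r)^2+(a_rb_r-c_r^2)\ge0.\tag{5}$$
At the root, $\mu_v=a_v=b_v=1$. Cauchy–Schwarz gives $\mu_v\le s_v\sqrt{a_vb_v}$, which completes the first part.

For fixed $x\in A_v$, the sets $B_r$ with $x\in A_r$ partition $B_v$. Hence
$$d_v(x)-b_v=\sum_{r:\,x\in A_r}\bigl(s_r\mathbf 1[x\in A'_r]-b_r\bigr).$$
Terms with $b_r=0$ vanish. Apply Cauchy–Schwarz with weights $b_r$ to the others, and sum over $x$. This bounds the left side of (3) by
$$b_v\sum_r\left(\frac{c_rs_r^2}{b_r}-2s_rc_r+a_rb_r\right)\le b_v\delta_v.$$

For the third part, if $\delta_r\le s_r^2/100$, then (5) gives $c_r\ge0.9s_r$, and so
$$s_r(a_r-c_r)\le2\delta_r.\tag{6}$$
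Any other leaf contributes at most $s_r\sqrt{a_rz_r}\le10\sqrt{\delta_ra_rz_r}$ to (4). Cauchy–Schwarz finishes the proof. ∎

The main theorem says that small loss forces nearly integer ideal lengths.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $p$ is a probability mass function with $n\ge2$ positive entries, $0<\delta\le1$, and $R^\oplus(p)\le\delta$, then*
$$\sum_i p_i\|\lg p_i\|\le C\sqrt\delta\,\lg^C(n/\delta).\tag{7}$$

The proof follows a typical edge from the root to its leaf. Once inefficient side branches are ignored, the ratio $a_v/b_v$ is close to $1/2$, $1$, or $2$ wherever the gate type changes. Between changes, one of $a_v,b_v$ is nearly constant. Both start at 1 and end near $p_i$, so $p_i$ is near a power of two.

The three ratios come from routing antipodal pairs of three-dimensional subcubes. Khrapchenko's argument is known to extend to nonadjacent pairs [14], [15]. The difficulty here is that the formula determines which subcubes matter, and these might all meet a small set of exceptional edges. Step 4 rules this out.

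*Proof:*

### 1) Normalization

We may assume that $\delta$ is below a small absolute constant. An optimal formula has cost at most $2^\delta\le1+\delta$. Put $M=n/\delta$. Fix all variables with $p_i<1/M$, simplify the formula, and renormalize $p$.

This changes the left side of (7) by $O(\delta)$ and leaves a cost of at most $1+4\delta$. If only one variable remains, we are done. Otherwise, after renaming $4\delta$ as $\delta$, we have
$$p_i\ge1/M,\qquad 1/M\le\delta\le1/100,\qquad\delta_{\rm root}\le\delta.$$
The formula has at most $2M^2$ leaves.

Write $X\lesssim Y$ for $X\le C(\lg M)^CY$, and write $X\asymp Y$ if this holds in both directions. A quantity is *negligible* if it is $\lesssim\sqrt\delta$. We must show that the left side of (7) is negligible.

### 2) Sound nodes and sensitivity

A node $v$ is *sound* if $\delta_t\le s_t^2/100$ for $t=v$ and for every ancestor $t$ of $v$. The root is sound, and every sound internal node has a sound child. A *fork* is a node with two sound children. An *offshoot* is an unsound child of a sound node. By Theorem 1,
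$$0.9s_v\le\sqrt{a_vb_v}\le1.1s_v,\quad 0.9s_v^2\le\mu_v\le1.1s_v^2\qquad(v\text{ sound}),$$
$$s_v^2,\ \mu_v,\ a_vb_v\le121\delta_v\qquad(v\text{ an offshoot}).\tag{8}$$
The subtrees of the offshoots are disjoint, so their losses sum to at most $\delta$.

The sound nodes divide into paths called *segments*. Each starts at the root or at a child of a fork, and ends at the next fork or leaf. The first and last nodes of segments are called *key* nodes.

Define the weighted sensitivity
$$\sigma(g,z)=\sum_{i:\,g(z^i)\ne g(z)}p_i.$$
For a formula $g$ of cost $s^2$ and a uniform point $z$, we claim that
$$\Pr[\sigma(g,z)\ge ts]\le Ce^{-\sqrt t/C}.\tag{9}$$
We use two published results.

- If a $\pm1$-valued function $f$ has a De Morgan formula with $S$ leaves, its squared Fourier coefficients of degree at least $k$ sum to at most $Ce^{-k/(C\sqrt S)}$. This is due to Tal [16], building on Reichardt [17].
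- A Boolean function with $k$ sensitive coordinates at some point has real degree at least $\sqrt{k/2}$, by Nisan and Szegedy [18].

As in [19], restrict $f$ by leaving each variable free with probability $q$ and fixing the others according to $z$. For $k\ge1$, the expected Fourier weight of the restriction at level $k$ is at most
$$q^k\sum_T\hat f(T)^2\binom{\#T}{k}\le C(Cq\sqrt S)^k.$$
A Boolean function of degree $k$ has weight at least $4^{-k}$ at level $k$, because its coefficients are multiples of $2^{-k}$. Take $q=\gamma/\sqrt S$ for a small absolute $\gamma>0$. The restriction then has degree at least $k$ with probability at most $C2^{-k}$.

If $z$ has at least $t\sqrt S$ sensitive coordinates, then at least $\lfloor\gamma t\rfloor$ of them stay free with probability at least $1/2$. The degree bound now gives the unweighted form of (9). For the weighted form, replace variable $i$ by the parity of $n_i=\lceil Mp_i\rceil\le2Mp_i$ new variables, using at most $2n_i^2$ leaves. The new formula has at most $8M^2s^2$ leaves, and its sensitivity is at least $M\sigma(g,z)$. This proves (9).

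Apply (9) to every $g_v$. Apply it also, for each segment, to the disjunction of the offshoots of its OR nodes and to the dual conjunction. These are $O(M^2)$ formulas. With $\lambda=C\lg^2M$, all but an $M^{-20}$ fraction of points are *tame*, meaning that $\sigma(g,z)\le\lambda\sqrt{\operatorname{cost}(g)}$ for all these formulas. At a tame point,
$$d_v(z)\le\sigma(g_v,z)\le\lambda s_v.\tag{10}$$

Each weighted object below is specified by a point, at most three directions, and at most two nodes. Its weight is at most $M^2/N$ times the product of the probabilities of its directions. The objects whose subcube contains an untame point thus have total weight $O(M^{-14})$. We discard them without further mention.

For sound $v$, (10) gives $0.9s_v^2\le\mu_v\le\lambda s_va_v+2M^{-20}$, and the same holds with $b_v$. Therefore
$$a_v\asymp b_v\asymp s_v.\tag{11}$$
A sound child $v'$ shares one side of its rectangle with $v$, so $s_{v'}\asymp s_v$. Each fork on a path therefore removes a fraction $\gtrsim1$ of the cost. Since costs lie in $[M^{-2},2]$, every path has $\lesssim1$ key nodes. It follows that
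$$\sum_{w\text{ key}}s_w^2\lesssim1,\qquad\sum_{w\text{ key}}\delta_w\lesssim\delta,\qquad\sum_{w\text{ key}}s_w\sqrt{\delta_w}\lesssim\sqrt\delta.\tag{12}$$

Now let $t$ be a sound descendant of $w$, and suppose the path from $w$ to $t$, excluding $t$, contains no OR fork. Along this path, the first side of the rectangle shrinks only at OR nodes $u$ having an offshoot $u'$. Its squared measure then drops by at most $2a_ua_{u'}\lesssim a_{u'}b_{u'}$. By (8),
$$s_w(a_w-a_t)\lesssim a_w^2-a_t^2\lesssim\delta_w.\tag{13}$$

### 3) Three rare events

*(a) Stray edges.* Let $w$ be the first node of a segment. An edge is *stray at $w$* if $g_w$ differs at its endpoints but exactly one endpoint lies in $A_w\cup B_w$. We claim that the mass of stray edges, summed over $w$, is negligible.

By duality, consider an edge $\{x,y\}$ with $y\in B_w$, $g_w(x)=1$, and $x\notin A_w$. Route it starting from $w$. If it reaches a sound leaf $r$, then $y\in B_r\setminus B'_r$. Such edges have mass at most $2\delta_r$, by the dual of (6).

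Otherwise it enters an offshoot of a segment with first node $t$ and last node $t'$. There are two cases.

- If $y\notin B_{t'}$, then $y\in B_t\setminus B_{t'}$ and the edge changes $g_t$. These edges have mass at most $\lambda s_t(b_t-b_{t'})\lesssim\delta_t$, by the dual of (13).
- If $y\in B_{t'}$, the offshoot belongs to an OR node. The disjunction of all such offshoots of the segment is false at $y$ and true at $x$. Its cost is $O(\delta_t)$, so these edges have mass $\lesssim b_t\sqrt{\delta_t}$.

Each $r$ or $t$ lies below $\lesssim1$ choices of $w$, so (12) proves the claim.

*(b) Doubly false points.* At an AND fork $t$, let $Z_t$ be the set of $y\in B_t$ at which both children are false. Thus $Z_t\subseteq B_{t_1}$. We claim that
$$a_t|Z_t|=O(\delta_t).\tag{14}$$
Let $E$ be the mass of the edges between $A_t$ and $Z_t$. The dual of (3) gives
$$E\ge a_t|Z_t|-\sqrt{a_t|Z_t|\delta_t}.$$
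Route $A_t\times Z_t$ from $t_2$, obtaining rectangles $A_r\times Y_r$. An edge in such a rectangle has its $A$-endpoint outside $A'_r$, because $Z_t$ is disjoint from $B_{t_2}$. Hence (4), with $z_r=|Y_r|$, gives
$$E\le2\delta_t+10\sqrt{\delta_ta_t|Z_t|}.$$
The two estimates imply (14).

*(c) Unmatched pairs.* Consider a weighted family of objects, each with some designated edges. The *load* on an edge is the total weight of the objects designating it, divided by the mass of the edge. The family is *light* if all loads are $\lesssim1$.

A pair $(x,y)\in A\times B$ at distance three is one of the four antipodal pairs of a three-dimensional cube. Suppose it reaches a leaf $r$ with variable $i$. Call the pair *matched* if $x\in A'_r$ and $y\in B'_r$. In that case the antipodal pair $(y^i,x^i)$ also reaches $r$. No leaf receives more than two antipodal pairs of one cube, since its variable is constant on $A_r$.

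Suppose each pair in a weighted family is assigned a key node through which it passes. Designate the six cube edges at its two points, and suppose the pairs assigned to each key node form a light family. The weight of unmatched pairs reaching $r$ is then
$$\lesssim s_r\min(a_r-c_r,b_r)+s_r\min(b_r-c_r,a_r).$$
Since $\sum_ra_rb_r=1$, inequality (4) and its dual show that the unmatched pairs have negligible weight.

### 4) Squares are evenly spread

A *wedge* is a pair of edges $\{x,x^i\},\{x,x^j\}$, with $x\in A$, that separate at an AND fork $v$. Give it weight $p_ip_j/(Ns_v)$. These two edges are its *near* edges. The other two edges of its square, which meet at $x^{ij}$, are its *far* edges. Designate all four.

We prove that **after negligible weight is discarded, the family of all wedges is light.**

For a fixed $v$, the family is light by (10). Indeed, given a near edge $\{x,x^i\}$, we have $j\in D_v(x)$. Given a far edge $\{y,y^j\}$ with $y=x^i$, we have $i\in D_v(y)$.

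An edge passes through $\lesssim1$ forks, so the total load from near edges is $\lesssim1$. The same argument covers the far edges of wedges with $x^{ij}\in A_v$. It remains to consider wedges with $x^{ij}\notin A_v$.

Discard those having an edge that is stray at a child of $v$. Their weight is negligible by step 3(a). For a remaining wedge, let $v'$ be the child of $v$ entered by $\{x,x^j\}$. Neither $\{x,x^i\}$ nor $\{x^j,x^{ij}\}$ is stray at $v'$, so
$$g_{v'}(x^i)=1,\qquad g_{v'}(x^{ij})=0.\tag{15}$$
The same holds with $i$ and $j$ exchanged.

For an OR fork $w$ above $v$, let $\bar w$ be the child of $w$ off the path to $v$. Both $x^i$ and $x^j$ lie in $B_{\bar w}$. Call the wedge *frozen at $w$* if both of the following hold:

- (i) For every sound $t$ in the subtree of $\bar w$, the set $B_t$ contains both or neither of $x^i,x^j$.
- (ii) For every AND fork $t$ in that subtree, the set $Z_t$ contains both or neither.

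If the wedge is frozen and $B_t$ contains the two points, for such a fork $t$, then each child of $t$ takes the same value at both points.

Define the *stop* of the wedge to be the lowest OR fork $w$ above $v$ such that either $x^{ij}\in A_w$ or the wedge is not frozen at $w$. If there is no such fork, the stop is the root.

*The wedges with a given stop $w$ form a light family.* Fix a far edge $\{y,z\}$, where $y\in B$ and $z=y^j$. A wedge with this far edge is determined by its other direction $i$. Its two vertices in $B$ are $y$ and $z^i$. Divide these wedges into $\lesssim1$ groups, according to the child of $w$ leading to $v$ and the number of forks above $v$.

Within a group, choose a wedge whose fork $v_0$ has the smallest cost. By (15), one child of $v_0$ computes a function $g$ with $g(y)=1$ and $g(z)=0$.

Consider another wedge in the group, with fork $v\ne v_0$. Neither fork is above the other, and $y\in B_v\cap B_{v_0}$. Their lowest common ancestor is therefore an OR fork strictly below $w$. The second wedge is frozen there, so
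$$g(z^i)=g(y)=1\ne g(z).$$
The directions $i$ of all such wedges thus have total probability at most $\sigma(g,z)\le\lambda s_{v_0}$. Since $s_v\ge s_{v_0}$, their load is at most $\lambda$. The wedges with fork $v_0$ add at most $\lambda$ more. This proves lightness for a given stop.

If $x^{ij}\in A_w$ at the stop $w$, both far edges pass through $w$. An edge passes through $\lesssim1$ key nodes, so all these wedges together form a light family.

*All other wedges have negligible weight.* Such a wedge is not frozen at its stop $w$, and neither $x$ nor $x^{ij}$ lies in $A_{\bar w}$.

Suppose (i) fails. Then some sound AND node $t$ in the subtree of $\bar w$ separates the two $B$-vertices. Name them $y\in B_{t_1}$ and $y'\in B_{t_2}$. Since $g_{t_1}=1$ on $B_{t_2}$, we can route $B_{t_2}\times B_{t_1}$ from $t_1$. This gives rectangles $X_{t,r}\times B_r$.

The pair $(y',y)$ reaches a leaf $r$ with variable $i$ or $j$. Flipping that variable in $y$ gives $x$ or $x^{ij}$, so $y\in B_r\setminus B'_r$. The edges in that direction at $y$ and $y'$ both belong to the square. There are $\lesssim1$ possible stops above $r$, and each has a light family. The weight arriving at $r$ is therefore
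$$\lesssim s_r\min(b_r-c_r,z_r),\qquad z_r\triangleq\sum_t|X_{t,r}|.$$
Moreover,
$$\sum_rb_rz_r=\sum_{t\text{ sound AND}}b_{t_1}b_{t_2}\lesssim1.$$
In the last sum, a fork contributes $\lesssim s_t^2$, and a node with offshoot $t'$ contributes $\lesssim a_{t'}b_{t'}$. The dual of (4) shows that these wedges have negligible weight.

Suppose instead that (i) holds and (ii) fails at $t$. One $B$-vertex is then in $B_{t_1}\setminus Z_t$, where $g_{t_2}=1$, and the other is in $Z_t$. Route the product of these sets from $t_2$, obtaining rectangles $X_r\times Y_r$. Lightness, Cauchy–Schwarz, and (14) bound the weight by
$$\lesssim\sum_rs_r\sqrt{|X_r||Y_r|}\le s_t\sqrt{b_t|Z_t|}\lesssim s_t\sqrt{\delta_t}.$$
The sum over $t$ is negligible by (12). This proves the assertion of this step. Its dual holds for wedges centered in $B$, which separate at OR forks.

### 5) Squares stay together

A *head* is a fork that has no fork above it, or whose nearest fork above has the other gate type. Heads alternate in type along a path.

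Call an edge $\{x,y\}$, with $x\in A$, *regular* if the following hold:

- It reaches a sound leaf.
- Each key node $w$ on its path has $\delta_w\le s_w^2/\Lambda$. Here $\Lambda\lesssim1$ is chosen large enough that (13) then gives $a_t\ge a_w/2$, and dually.
- At each OR fork on its path, both children $u$ have $d_u(y)\ge a_u/2$. The dual condition holds at each AND fork.

By (3), (8), (10), and (12), the irregular edges have mass $\lesssim\delta$. On the path of a regular edge, if $h$ is the first head after a fork $w$, then (11) and (13) give
$$s_h\asymp s_w.\tag{16}$$
This also holds when $w$ is the root and $h$ is the first head.

Call a wedge with fork $v$ *closed* if $x^{ij}\in A_h$ for every OR head $h$ above $v$. Define closed dual wedges dually. We prove that **the wedges and dual wedges that are not closed have negligible weight.**

Let $e=\{x,y\}$ be regular. Let $h$ be an OR head on its path, and let $\bar h$ be the child that $e$ does not enter. For each $k\in D_{\bar h}(y)$, the edges $e$ and $\{y,y^k\}$ form a dual wedge. Say that $e$ *fails at $h$* if the directions $k$ giving closed dual wedges have total probability less than $a_{\bar h}/4$. Define failure at an AND head dually.

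Let $\mathcal F$ consist of the nonclosed wedges having a regular near edge $e=\{x,x^i\}$ that fails at no head strictly above the wedge's fork $v$. We first show that $\mathcal F$ has negligible weight. By step 4, we may assume that it is light. By (8), we may then also assume that no far edge enters an offshoot.

For a wedge in $\mathcal F$, the edges $e$ and $\{x^i,x^{ij}\}$ separate at an OR fork $u$. Let $\bar u$ be the child entered by the second edge. Since the wedge is not closed, there is an OR head strictly between $u$ and $v$. Thus the next two heads after $u$ on the path of $e$, an AND head $h'$ and an OR head $h$, both lie above $v$.

The edge $e$ does not fail at $h$. By (11) and (16), directions $k$ of total probability $\gtrsim s_u$ therefore satisfy
$$x^{ik}\in A_{\bar h},\qquad x^k\in B_{h'}\subseteq B_u.$$
Each such $k$ differs from $i$ and $j$. In the cube spanned by $i,j,k$ at $x$,
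$$(x^{ij},x^k)\text{ passes through }\bar u,\qquad(x^{ik},x^j)\text{ passes through }\bar h.$$
These two pairs cannot both be matched. If they were, their two leaves would receive all four antipodal pairs, including $(x,x^{ijk})$. But $x$ lies in neither $A_{\bar u}$ nor $A_{\bar h}$.

Assign both pairs to $u$, with weight equal to the wedge's weight times $p_k/s_u$. We check that they form a light family for fixed $u$. Their designated edges are of three kinds.

- *Edges of the original square.* Their loads are multiplied by at most $d_u(x^i)/s_u\lesssim1$.
- *Edges $\{z,z^k\}$, where $z$ is a vertex of the square.* All four edges of the square pass through $u$. The wedges with vertex $z$ therefore weigh $\lesssim d_u(z)/N\lesssim s_u/N$, which gives load $\lesssim1$.
- *Edges in direction $i$ or $j$ at $z\in\{x^k,x^{ik}\}$.* Each is a square edge translated by some $k\in D_u(z)$. Its load is $\lesssim d_u(z)/s_u\lesssim1$.

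The unmatched pairs weigh $\gtrsim$ the weight of $\mathcal F$. By step 3(c), $\mathcal F$ has negligible weight, and so does its dual family.

Now suppose a regular edge first fails at a head $h$. The nonclosed wedges (or dual wedges) with fork $h$ having it as a near edge weigh $\gtrsim$ its mass. All of them belong to $\mathcal F$ or its dual. Hence the edges that ever fail have negligible mass. Near edges have load $\lesssim1$, so the assertion of this step follows.

We will use this in the form
$$\sum_{h\text{ OR head}}\frac1{Ns_h}\sum_{x\in A_h}\ \sum_{\substack{i,j\in D_h(x)\\x^{ij}\notin A_h}}p_ip_j\lesssim\sqrt\delta,\tag{17}$$
together with its dual. To verify (17), note that terms in which one of the two edges enters an offshoot contribute $\lesssim\delta$. Every other term is a nonclosed wedge whose fork $v$ has $s_v\le s_h$. Each wedge is counted $\lesssim1$ times.

### 6) The three ratios

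Let $h$ range over the AND heads on paths of regular edges. Let $w$ be the preceding head, or the root if there is none. By (16), $s_w\asymp s_h$.

Give each tuple $(h,x,i,j,k)$ with $x\in A_h$ and $i,j,k\in D_h(x)$ the weight $p_ip_jp_k/(Ns_h^2)$. Let $\nu$ count, with multiplicity, those of $x^{ij},x^{ik},x^{jk}$ that lie in $A_h$. We claim that $\nu$ is odd, except for tuples of negligible weight.

This is immediate if two directions coincide, so assume that they are distinct. By (17), we may assume that all three points lie in $A_w$; this is automatic when $w$ is the root. Then the three antipodal pairs
$$(x^{ij},x^k),\qquad(x^{ik},x^j),\qquad(x^{jk},x^i)$$
pass through $w$.

These pairs form a light family for fixed $w$. For example, the first pair is joined by the path $x^{ij},x^i,x,x^k$, whose edges all pass through $w$. Given one endpoint and one direction, the other two directions successively range over sets of probability $\lesssim s_w$. The head $h$ is determined by $w,x,i$.

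By step 3(c), we may assume that all three pairs are matched. The four antipodal pairs then occupy two leaves, two pairs in each. The leaf receiving $(x,x^{ijk})$ also receives one of the three cube edges at $x$, so it lies below $h$. Thus all four $B$-vertices of the cube are in $B_h$. The number of antipodal pairs passing through $h$ is therefore $1+\nu$, and this number is even. The claim follows.

For fixed $h$ and $x$, put $d=d_h(x)$, and let $q_i$ be the total probability of $D_h(x)\cap D_h(x^i)$. Expanding $(\nu-1)(\nu-3)=\nu(\nu-1)-3\nu+3$ gives
$$\sum_{i,j,k\in D_h(x)}p_ip_jp_k(\nu-1)(\nu-3)=3\sum_{i\in D_h(x)}p_i(2q_i-d)(q_i-d).\tag{18}$$
By the claim, the absolute values of (18), divided by $Ns_h^2$ and summed over $h$ and $x$, have a negligible total.

Replace $q_i$ by $a_h$ and $d$ by $b_h$ on the right side. For each $h$, the resulting error in the normalized sum is
$$\lesssim\frac1{Ns_h}\sum_{x\in A_h}\sum_{i\in D_h(x)}p_i\Bigl[(d_h(x^i)-q_i)+|d_h(x^i)-a_h|+|d_h(x)-b_h|\Bigr].$$
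The first term has a negligible sum over $h$, by the dual of (17). The other two contribute $\lesssim s_h\sqrt{\delta_h}$, by (3) and (10). Writing $\rho_h=a_h/b_h$ and using (11) and (12), we obtain
$$\sum_h\mu_h\,|(2\rho_h-1)(\rho_h-1)|\lesssim\sqrt\delta.$$
For all $\rho>0$, we have $\|\lg\rho\|\le C|(2\rho-1)(\rho-1)|$. Together with the dual argument, this gives
$$\sum_h\mu_h\,\|\lg(a_h/b_h)\|\lesssim\sqrt\delta,\tag{19}$$
where $h$ now ranges over all heads on paths of regular edges.

### 7) Summing along a path

Take a regular edge in direction $i$. Let $h_0$ be the root, let $h_1,\dots,h_m$ be the heads on its path, and let $h_{m+1}=r$ be its leaf. Put
$$\phi(v)=\max(\|\lg a_v\|,\|\lg b_v\|),$$
so that $\phi(h_0)=0$. The forks from $h_t$ up to, but excluding, $h_{t+1}$ have a single type. By (13) or its dual,
$$\phi(h_{t+1})\le\phi(h_t)+\Bigl\|\lg\frac{a_{h_{t+1}}}{b_{h_{t+1}}}\Bigr\|+C(\lg M)^C\frac{\delta_{h_t}}{s_{h_t}^2}.$$
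At the sound leaf $r$, (5) shows that $a_r$, $b_r$, and $s_r=p_i$ agree up to factors $1+O(\sqrt{\delta_r}/s_r)$. Consequently,
$$\|\lg p_i\|\lesssim\sum_{t=1}^m\Bigl\|\lg\frac{a_{h_t}}{b_{h_t}}\Bigr\|+\sum_{t=0}^m\frac{\delta_{h_t}}{s_{h_t}^2}+\frac{\sqrt{\delta_r}}{s_r}.$$
Sum this over regular edges, weighted by mass. The right side is negligible by (19), (12), and $\mu_v\le1.1s_v^2$. Irregular edges have negligible mass, and the edges in direction $i$ have total mass $p_i$. This proves (7). ∎

The exponent $1/2$ in (7) cannot be increased. For $p=(1/2+\epsilon,1/2-\epsilon)$, the four-leaf formula has cost $1+4\epsilon^2$, while the left side of (7) has order $\epsilon$. Letting $\delta\downarrow0$ and using (1) shows that $R^\oplus(p)=0$ exactly when every $p_i$ is a power of two.

The consequences described in Section II now follow.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $0<\delta\le1$.*

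1. *If $\Delta$ is the distance from $n$ to the nearest power of two, then*
$$S(n)\ge n^2+\frac{\Delta^2}{C\lg^Cn}.$$

2. *If a parity formula on $n$ variables has $\sum_i1/m_i\ge2^{-\delta}$, then*
$$\sum_i\frac{\|\lg m_i\|}{m_i}\le C\sqrt\delta\,\lg^C(n/\delta).$$

3. *If $p$ is a probability mass function with $n$ positive entries and $R^\oplus(p)\le\delta$, then*
$$R^1_{\rm opt}(p)\le C\delta^{1/4}\lg^C(n/\delta).$$

*Proof:* For the first part, suppose $\Delta>0$ and take $p$ uniform. By the preceding remark, $S(n)>n^2$. Thus $\delta=S(n)/n^2-1$ lies in $[n^{-2},1/8]$, by (2), and $R^\oplus(p)\le2\delta$. Apply Theorem 2, noting that $\|\lg n\|\ge\Delta/(2n)$.

For the second part, take $p_i=\kappa/m_i$, where $\kappa=(\sum_i1/m_i)^{-1}\in[1,2^\delta]$. The formula has cost $\kappa$, and $\|\lg m_i\|\le\|\lg p_i\|+\delta$. Apply Theorem 2 again.

For the third part, let $\epsilon$ be the left side of (7). It suffices to prove that $R^1_{\rm opt}(p)=O(\sqrt{\epsilon+\delta})$, and we may assume that $\epsilon$ is small. Round $-\lg p_i$ to the nearest integer $l_i$, and put $q_i=2^{-l_i}$. Then
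$$\sum_ip_i^2\,2^{l_i}\le1+\epsilon,\qquad E\triangleq\sum_iq_i-1\le\epsilon.$$
If $E\le0$, these lengths give the required code.

Otherwise, increase lengths by one, in order of increasing $q_i$, until the affected values $q_i$ sum to at least $2E$. Let $q^*$ be the last such value. The Kraft inequality now holds, and the cost has grown by at most $4E+2q^*$. It remains to bound $q^*$.

Let $T=\{i:q_i<q^*\}$. Its probability $\tau$ is at most $3\epsilon$. If $T$ is empty, then $E$ is a positive multiple of $q^*$, so $q^*\le\epsilon$.

If $T$ is nonempty, take a parity formula of cost at most $1+\delta$. Consider its maximal subformulas that use only variables in $T$. One of them is nonconstant, since parity depends on these variables. Some assignment to $T$ makes this subformula decide its parent gate. By maximality, this removes a leaf with a variable outside $T$, whose cost is at least $(q^*)^2/2$.

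What remains is a parity formula on the variables outside $T$. By Theorem 1, its cost is at least $(1-\tau)^2$. Hence
$$1+\delta\ge(1-\tau)^2+(q^*)^2/2,$$
which gives $(q^*)^2\le2\delta+12\epsilon$. ∎

To see the size of the improvement, take $n=3\cdot2^k$ with $k\ge2$, where the relative gap in (2) is largest. The bounds of [5], [8] place $S(n)$ in $[n^2+2,\ 9n^2/8]$. Theorem 3 places it in
$$\Bigl[\,n^2+\frac{n^2}{C\lg^Cn},\ \ n^2+\frac{n^2}8\,\Bigr].$$
We have not optimized $C$, so the improvement applies to large $n$. The polylogarithmic factor comes from (9) and from summing over the key nodes of a path. Whether it can be removed, and whether $R^\oplus(p)=R^1_{\rm opt}(p)$ for every $p$, are not settled here.
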